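# Minimax Estimation of High-Dimensional Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal point process (DPP) identifies its likelihood kernel through its principal minors. The smallest minors give the item qualities and the conditional odds ratios. With $T$ observations on a fixed number $n$ of items, they can be estimated at rate $T^{-1/2}$. We find their minimax rate when $n$ is large, for symmetric, nonsymmetric and diagonal-skew kernels of bounded norm. First, we show that no polynomial sample size permits uniformly consistent estimation, and that the minimax error is $T^{-(\gamma+o(1))/\log n}$ when $\log n\ll\log T\le n^{o(1)}$. The exponent $\gamma$ is given by the Green function of the set that constrains the numerical range of the kernel, and it doubles in the diagonal-skew model. Second, we attain this rate with a one-pass estimator that needs no starting value, sparsity or separation condition. Third, for two classes of kernels, we compute the exact limiting minimax error for an item's quality when $T$ lies between consecutive powers of $n$.

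## 1 Introduction

A determinantal point process (DPP) describes a random subset $S$ of $\{1,\ldots,n\}$ by making the probability of each set $s$ proportional to a principal minor $\det L_s$ of a likelihood kernel $L$. Symmetric kernels produce repulsion. Nonsymmetric kernels also allow attraction, as needed for joint purchases, defaults or cyber incidents (Gartrell et al., 2019). Gouriéroux and Lu (2026) interpret the low-order minors as qualities and conditional odds ratios. They show that these minors are exactly what a cardinality-truncated likelihood identifies, and they prove root-$T$ normality at regular points for fixed $n$. A DPP is most useful, however, when $2^n$ is far larger than the sample size $T$. This paper determines how accurately the identified minors can then be estimated.

Earlier work on the role of $n$ concerns symmetric kernels. Brunel et al. (2017) exhibit a kernel whose Fisher information is exponentially small in one direction. Urschel et al. (2017) study recovery of the correlation kernel $K=L(I+L)^{-1}$ when its nonzero entries are bounded away from zero. Baraud (2026) estimates the distribution, and all principal minors of $K$, at rate $n\sqrt{\log T/T}$. Since $L$ is a Lipschitz function of $K$ on bounded classes, one might expect a similar rate for the small minors of $L$.

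This expectation is false. Uniformly consistent estimation is possible if and only if $\log T/\log n\to\infty$. Each reduction of the error by a constant factor $e^\gamma$ multiplies the required sample size by about $n$. We determine $\gamma$ for compact convex constraints on the numerical range of $L$, and for the diagonal-skew model with unknown diagonal.

For the lower bound, we hide items among independent decoys. This operation preserves the determinantal form, the constraints and the target minors, but it reduces the information in a $k$-item interaction by a factor of order $n^k$. Applied alone, the sign change on a cycle used by Urschel et al. (2017) gives only a lower bound that is a power of $T$.

For the upper bound, we weight observations by their cardinality and extrapolate analytically. Polynomial approximation is a familiar tool in functional estimation (Lepski et al., 1999; Kong and Valiant, 2017; Wu and Yang, 2019). Analytic extrapolation is used by Barvinok (2016) and Polyanskiy et al. (2017), and zero-free regions of nonsymmetric DPPs by Alimohammadi et al. (2021). The diagonal-skew model needs a further step, which exploits the invariance of minors under transposition.

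Section 2 defines the models, and Section 3 states the minimax results. Section 4 derives the lower bound, Section 5 constructs the estimator, and Section 6 concludes. The appendix contains the remaining proofs.

## 2 High-dimensional DPP models

### 2.1 Definitions and identified parameters

Let $L$ be a real $n\times n$ matrix with nonnegative principal minors. The associated DPP has mass function:
$$
p_L(s)=\frac{\det L_s}{\det(I+L)},\qquad s\subseteq\{1,\ldots,n\}.
$$
We also use the matrices:
$$
G=(I+L)^{-1},\qquad K=I-G,\qquad M=2G-I.
$$
Here $K$ is the correlation kernel and $M$ is the parity kernel (Poinas, 2024). For complex weights $v_i$, the generating function is:
$$
\mathbb E\prod_{i\in S}v_i=\det\{I+\operatorname{diag}(v_i-1)K\}. \tag{1}
$$

A prime denotes transposition and $\|\cdot\|$ the spectral norm. Let $\mathcal L_\Sigma$ be the class of kernels with positive semidefinite symmetric part. These kernels are valid and satisfy $\|M\|\le1$ (Gouriéroux and Lu, 2026, Proposition 1). Equivalently, $2K'K\preceq K+K'$, and hence:
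$$
\|K\|\le1,\qquad \|K\|_F^2\le\operatorname{tr}K=\mathbb E|S|. \tag{2}
$$

Fix an integer $\bar n\ge2$. The parameters of interest are:
$$
\theta_s=\det L_s=\frac{p_L(s)}{p_L(\varnothing)},\qquad |s|\le\bar n.
$$
The quality of item $i$ is $\theta_{\{i\}}=L_{ii}$. The odds ratio of items $i$ and $j$, given that all others are absent, is $\theta_{\{i,j\}}/(\theta_{\{i\}}\theta_{\{j\}})$. These parameters are common to all observationally equivalent kernels.

Given independent observations $S_1,\ldots,S_T$ from $p_L$, the minimax risk over a class $\mathcal C$ is:
$$
\mathcal R_{n,T}=\inf_{\hat\theta}\ \sup_{L}\ \mathbb E_L\max_{|s|\le\bar n}|\hat\theta_s-\theta_s|,
$$
where the supremum runs over the $n\times n$ kernels in $\mathcal C$.

### 2.2 Bounded classes of kernels

We consider two families of subclasses of $\mathcal L_\Sigma$, and attach an exponent $\gamma$ to each subclass.

**(a) A constraint on the numerical range.** Let $W$ be a compact convex subset of the closed right half-plane, symmetric about the real axis and not contained in a vertical line. Define:
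$$
\mathcal L_\Sigma(W)=\{L\text{ real}:\ x^*Lx\in W\text{ for every complex unit vector }x\}.
$$
Let $\varphi$ map the complement of $-W$ in the Riemann sphere conformally onto the unit disk, with $\varphi(1)=0$. Set:
$$
\gamma=g(W)=-\log|\varphi(\infty)|. \tag{3}
$$
Thus $g(W)$ is the Green function of the complement of $W$, with pole at infinity, evaluated at $-1$.

A rectangle $W$ bounds the eigenvalues of the symmetric part of $L$ and the norm of its skew part. A real segment gives the symmetric kernels with eigenvalues in $[\alpha,\beta]$, for which:
$$
g([\alpha,\beta])=\log\frac{\sqrt{1+\beta}+\sqrt{1+\alpha}}{\sqrt{1+\beta}-\sqrt{1+\alpha}}. \tag{4}
$$

**(b) The diagonal-skew model.** For $0\le\alpha\le\beta$, $\beta>0$ and $a>0$, define:
$$
\mathcal L_\Lambda(\alpha,\beta,a)=\{\Lambda+A:\ \Lambda=\operatorname{diag}(\lambda_i),\ \alpha\le\lambda_i\le\beta,\ A'=-A,\ \|A\|\le a\},
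$$
and set:
$$
\gamma=2\operatorname{arsinh}\frac{1+\alpha}{a}. \tag{5}
$$
The case $\alpha=\beta$ covers the vertical segments in the open half-plane, which were excluded in (a). The exponent (5) is twice the value that (3) would assign to the segment $\alpha+\mathrm i[-a,a]$.

## 3 Minimax risk

### 3.1 The rate of estimation

**Proposition 1.** *Let $\mathcal C$ be a class of type (a) or (b), with exponent $\gamma$, and let $0<\varepsilon<\gamma$. There are constants $c,C>0$, depending only on $(\mathcal C,\bar n,\varepsilon)$, such that (i) and (ii) hold for all integers $n\ge2$, $T\ge1$ and $1\le k\le n$.*

*(i) (Lower bound) If $T\le(cn/k)^k$, then $\mathcal R_{n,T}\ge c\,e^{-(\gamma+\varepsilon)k}$.*

*(ii) (Upper bound) If $T\ge(Cn/k)^k\log n$, then $\mathcal R_{n,T}\le C\,e^{-(\gamma-\varepsilon)k}$. Over the kernels in $\mathcal C$ with $\mathbb E|S|\le\mu$, where $k\le\mu\le n$, the same bound holds once $T\ge(C\mu/k)^k\log n$.*

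*(iii) (Rate) As $n\to\infty$, $\mathcal R_{n,T}\to0$ if and only if $\log T/\log n\to\infty$. If this condition holds and $\log T=o(n)$, then:*
$$
\log\mathcal R_{n,T}\sim-\gamma\,\frac{\log T}{\log(n/\log T)}.
$$

*Proof.* Parts (i) and (ii) are proved in Sections 4 and 5. Applied with fixed $k$, they give the consistency criterion in (iii).

For the rate, put $k_*=\log T/\log(n/\log T)$. Then $k_*\to\infty$ and $\log(n/k_*)\sim\log(n/\log T)\to\infty$. For fixed $\delta\in(0,1)$ and large $n$, part (i) therefore applies with $k=\lceil(1+\delta)k_*\rceil$, and part (ii) with $k=\lfloor(1-\delta)k_*\rfloor$. Let $\delta$ and $\varepsilon$ tend to zero. $\square$

When also $\log T=n^{o(1)}$, part (iii) reads $\mathcal R_{n,T}=T^{-(\gamma+o(1))/\log n}$. For symmetric kernels with eigenvalues in $[0,3]$, each additional power of $n$ in the sample size divides the error by about $3$. For diagonal-skew kernels with $\alpha=0$ and $a=1$, the factor is $(1+\sqrt2)^2$. By comparison, empirical frequencies estimate the corresponding minors of $K$ at rate $\sqrt{\log n/T}$.

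*Remark (Regular kernels).* The risk of a given estimator is continuous in $L$, so $\mathcal R_{n,T}$ is unchanged if $\mathcal C$ is replaced by a dense subset. In the diagonal-skew model, the lower bound therefore persists under the identification and nonsingularity conditions of Gouriéroux and Lu (2026, Propositions 3 and 6), which hold generically.

### 3.2 Exact risk at polynomial sample sizes

For two classes, the error that remains between consecutive powers of $n$ has a closed form.

**Proposition 2.** *Consider either of the following problems:*

*(a) the kernel satisfies $\|M\|\le\rho$, where $0<\rho<1$, and the target is $\tau=\log L_{11}$;*

*(b) the kernel is symmetric with eigenvalues in $[\alpha,\beta]$, where $0<\alpha<\beta$, and the target is $\tau=\log(1+L_{11})$. In this case, set $\rho=e^{-g([\alpha,\beta])}$.*

*Fix an integer $k\ge0$. If $T/n^k\to\infty$ and $T/n^{k+1}\to0$, then:*
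$$
\inf_{\hat\tau}\sup_L\mathbb E_L|\hat\tau-\tau|\longrightarrow\log\frac{1+\rho^{k+2}}{1-\rho^{k+2}}.
$$

*Proof.* See Appendix A.4. $\square$

The limiting risk is thus a step function of $\log T/\log n$. For example, if $\|M\|\le0.9$ and $n^3\ll T\ll n^4$, it corresponds to a factor of about $3.9$ in the quality of an item.

### 3.3 Average error

Averaging over items does not restore a polynomial rate. Define the average error as $n^{-1}\sum_s|\hat\theta_s-\theta_s|$, where $s$ ranges over the singletons and the consecutive pairs $\{i,i+1\}$.

**Proposition 3.** *For each class of type (a) or (b) in Section 2.2, there is a constant $C$ with the following property. If $T\ge2$ and $n\ge\exp(C\sqrt{\log T})$, the minimax expected average error is at least $\exp(-C\sqrt{\log T})$.*

*Proof.* See Section 4.2. $\square$

## 4 Nearly equivalent kernels

From now on, $c$ and $C$ denote positive constants that may change between occurrences. They never depend on $n$, $T$, $k$, $\mu$ or the kernel within its class.

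### 4.1 Hiding items among decoys

Start from an $N\times N$ kernel $L$ whose items are divided into *visible* and *hidden* ones. Let $n\ge N$ and $d=\lfloor n/N\rfloor$. Assign disjoint blocks of $\{1,\ldots,n\}$ to the items: one position to each visible item, placed first, and $d$ positions to each hidden item.

Let $J$ be the $n\times N$ matrix whose columns are the block indicators scaled to unit length, so that $J'J=I_N$. For $\lambda>0$, define the diluted kernel:
$$
\widetilde L=\lambda I_n+J(L-\lambda I_N)J'. \tag{6}
$$
It agrees with $L$ on the visible items and is orthogonally similar to $L\oplus\lambda I_{n-N}$.

**Lemma 1.** *Let $k\ge1$ and $N\le4k$. Let $L^+$ and $L^-$ be $N\times N$ kernels with norms at most $B$ and symmetric parts at least $\sigma I$, where $\sigma>0$. Suppose that $G^\pm=(I+L^\pm)^{-1}$ satisfy:*
$$
\det G^+_u=\det G^-_u\quad\text{whenever $u$ contains fewer than $k$ hidden items.} \tag{7}
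$$
*Then, for a constant $C$ depending only on $(\lambda,\sigma,B)$:*
$$
\chi^2\big(p_{\widetilde L^+},p_{\widetilde L^-}\big)\le(Ck/n)^k.
$$

*Proof.* Let $p=\lambda/(1+\lambda)$, and take independent Bernoulli($p$) indicators as the reference law. Put $\xi_i=1/p$ if $i\in S$, and $\xi_i=-1/(1-p)$ otherwise.

For any DPP, $p_L(s)$ is the determinant of the matrix whose rows come from $K$ on $s$ and from $G$ outside $s$. Dividing these rows by $p$ and $1-p$, respectively, shows that the density relative to the reference law is $\det\{I+\operatorname{diag}(\xi)(K-pI)\}$.

The diluted correlation kernels are $pI+J(K^\pm-pI)J'$. By Sylvester's determinant identity, the diluted densities are:
$$
f^\pm(Y)=\det\{I_N+\operatorname{diag}(Y)(K^\pm-pI)\}=\sum_u\det(K^\pm-pI)_u\prod_{j\in u}Y_j,
$$
where $Y_j$ is the average of $\xi$ over block $j$.

Under the reference law, the $Y_j$ are independent and centered, so the monomials in this sum are orthogonal. A visible $Y_j$ has variance $1/\{p(1-p)\}$, and a hidden one has variance $d$ times smaller. Since $K-pI=(1-p)I-G$, condition (7) cancels from $f^+-f^-$ every monomial with fewer than $k$ hidden factors. The coefficients of $f^\pm$ are bounded by $2^N$. Hence:
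$$
\mathbb E(f^+-f^-)^2\le C^Nd^{-k}.
$$

The function $f^-$ is affine in each coordinate, so its minimum on $[-1/(1-p),1/p]^N$ is attained at a vertex. At a vertex, it equals the density of the undiluted DPP. Every principal submatrix of $L^-$ has singular values at least $\sigma$, and therefore:
$$
f^-\ge\min_sp_{L^-}(s)\ge\{\min(1,\sigma)/(1+B)\}^N.
$$
Thus $\chi^2=\mathbb E\{(f^+-f^-)^2/f^-\}\le C^Nd^{-k}$. The result follows from $N\le4k$ and $d\ge n/(8k)$. $\square$

The formula for $f^\pm$ also describes the diluted process. One draws from the small DPP, places each hidden indicator at a uniformly random position in its block, and fills the remaining positions with independent Bernoulli($p$) variables.

### 4.2 Least favorable pairs

We next need pairs that satisfy (7) but have different visible minors.

**Lemma 2.** *Fix a class $\mathcal C$ of type (a) or (b), and $\varepsilon>0$. There are constants $\lambda,\sigma,c>0$ such that, for every $k\ge1$, the class contains kernels $L^\pm$ of size at most $2k+2$ that satisfy the assumptions of Lemma 1. Their visible set $s$ has one or two items, their dilutions (6) belong to $\mathcal C$, and:*
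$$
\Delta=|\det L^+_s-\det L^-_s|\ge c\,e^{-(\gamma+\varepsilon)k}.
$$

*Proof.* See Appendix A.1. $\square$

*Proof of Proposition 1(i).* For a small enough $c$, the condition $1\le T\le(cn/k)^k$ implies $n\ge4k$ and, by Lemma 1, $T\chi^2\le1/2$. The Kullback–Leibler divergence is at most $\chi^2$. Pinsker's inequality then bounds the total variation distance TV between the two laws of the sample by $\sqrt{T\chi^2/2}\le1/2$. Every estimator satisfies Le Cam's inequality:
$$
\mathbb E_+|\hat\theta_s-\theta_s^+|+\mathbb E_-|\hat\theta_s-\theta_s^-|\ge\Delta(1-\mathrm{TV}). \tag{8}
$$
Hence $\mathcal R_{n,T}\ge\Delta/4$. $\square$

*Proof of Proposition 3.* Take $\varepsilon=\gamma/2$, $k=\lceil\sqrt{\log T}\rceil$ and $n_0=\lceil ke^k/c\rceil$, so that $T\le(cn_0/k)^k$. Form a direct sum of $\lfloor n/n_0\rfloor$ diluted kernels of size $n_0$, with independent uniform signs $\pm$, and complete it with $\lambda I$. This kernel belongs to $\mathcal C$.

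The blocks are independent, so (8) applies to each block conditionally on the other signs. The Bayes average error is therefore at least $\Delta/(8n_0)\ge e^{-Ck}$. $\square$

## 5 Estimation by cardinality extrapolation

If the symmetric part of a bounded kernel is at least $\alpha I$, with $\alpha>0$, then $\Pr(|S|\le\bar n)\le Cn^{\bar n}(1+\alpha)^{-n}$. Truncation at a fixed cardinality then typically retains no observation until $T$ is exponential in $n$. We use sets of all sizes instead.

### 5.1 Weighted odds

Fix $s$ with $|s|\le\bar n$, and let $\bar s$ be its complement. Given nonnegative numbers $\nu_1,\ldots,\nu_n$, put $V=\operatorname{diag}(\nu_i)$ and define the weights:
$$
v_i(z)=\frac1{1+(z-1)(1+\nu_i)}.
$$
For $u\subseteq s$, set:
$$
f_u(z)=\mathbb E\Big[\mathbf 1\{S\cap s=u\}\prod_{i\in S\setminus s}v_i(z)\Big],\qquad F_u(z)=\frac{f_u(z)}{f_\varnothing(z)}.
$$
When $\nu=0$, the weight of an observation is $z^{-|S\setminus s|}$.

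The principal-minor expansion and the Schur complement formula give:
$$
f_u=\frac{\det\{I+\operatorname{diag}(v)L_{\bar s}\}}{\det(I+L)}\,\det H_u,\qquad H=L_s-L_{s,\bar s}\{\operatorname{diag}(1/v)+L_{\bar s}\}^{-1}L_{\bar s,s}, \tag{9}
$$
where $v=(v_i)_{i\in\bar s}$. Consequently $F_u=\det H_u$ and $F_s(\infty)=\theta_s$.

The target is thus the value at infinity of a rational function that can be estimated near $z=1$. Let $\hat f_u$ be the sample mean corresponding to $f_u$, computed from $T_0$ observations, and let $\hat F_u=\hat f_u/\hat f_\varnothing$. If $\hat f_\varnothing(1)=0$, set $\hat F_u=0$.

**Lemma 3.** *Let $L\in\mathcal L_\Sigma$, $\|L\|\le B$, $\mathbb E|S|\le\mu$ and $\nu\in[0,B]^n$. There are constants $r_0\in(0,1)$ and $C$, depending only on $(B,\bar n)$, with the following properties. Every $F_u$ is analytic and bounded by $C$ on $|z-1|\le r_0$. For $0<r\le r_0$ and $0<\eta\le1$, with probability at least:*
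$$
1-\frac{C\exp(C\mu r^2)}{T_0\eta^2},
$$
*every $\hat F_u$, $u\subseteq s$, is analytic and satisfies $|\hat F_u-F_u|\le\eta$ on $|z-1|\le r$.*

*Proof.* See Appendix A.2. $\square$

Call $\ell$ a *functional of order $k$ at $z_0$* if:
$$
\ell(\Phi)=\sum_{m=0}^kb_m\frac{\Phi^{(m)}(z_0)}{m!},\qquad |b_m|\le C_0^k,
$$
with $C_0\ge1$ independent of $k$. If $\psi$ is a fixed analytic function with $\psi(z_0)=1$, then $\Phi\mapsto\ell(\Phi\circ\psi)$ is a functional of order $k$ at $1$. To see this, apply Cauchy's inequality to $(\psi-1)^m$ on a small fixed circle around $z_0$.

Let $\ell$ be of order $k$ at $1$, with $k\le\mu$. In Lemma 3, take:
$$
r=r_0\sqrt{k/\mu},\qquad \eta=\frac{e^{-\gamma k}r^k}{(k+1)C_0^k},\qquad T_0=\lceil(C\mu/k)^k\rceil.
$$
For a large enough $C$, Cauchy's inequality gives $|\ell(\hat F_u)-\ell(F_u)|\le e^{-\gamma k}$ with probability at least $0.9$.

Let $\hat\ell_{s,u}$ be the median of $\operatorname{Re}\ell(\hat F_u)$ over $\lceil C(k+\log n)\rceil$ independent batches. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-(\gamma+1)k}$:
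$$
|\hat\ell_{s,u}-\operatorname{Re}\ell(F_u)|\le e^{-\gamma k}\qquad\text{for all }u\subseteq s,\ |s|\le\bar n. \tag{10}
$$

We call this computation a *round*. The estimators below use $O(k)$ rounds, each on fresh data, so $\nu$ may depend on earlier rounds. They require at most $(C\mu/k)^k\log n$ observations, and (10) holds in every round except with probability $Ce^{-\gamma k}$.

We project each final estimate onto $[0,B^{|s|}]$, where $B$ bounds the norms in the class. To prove Proposition 1(ii), it therefore suffices to bound the error when (10) always holds. The unrestricted statement is the case $\mu=n$.

### 5.2 The case of a numerical-range constraint

Take $\nu=0$. Let $\ell(\Phi)$ be the Taylor polynomial of degree $k$ of $\Phi\circ\varphi^{-1}$ at the origin, evaluated at $\varphi(\infty)$. This is a functional of order $k$ at $1$. The estimator is $\hat\theta_s=\hat\ell_{s,s}$, obtained in one round.

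*Proof of Proposition 1(ii) for type (a).* The numerical range of $L_{\bar s}$ lies in $W$, so:
$$
\|(zI+L_{\bar s})^{-1}\|\le1/\operatorname{dist}(-z,W).
$$
By (9), $F_s\circ\varphi^{-1}$ is analytic on the unit disk and bounded by a constant on $|\zeta|\le e^{-\varepsilon}$. Its $m$th Taylor coefficient is thus at most $Ce^{\varepsilon m}$ in modulus. Since $|\varphi(\infty)|=e^{-\gamma}$:
$$
|\ell(F_s)-\theta_s|\le C\sum_{m>k}e^{-(\gamma-\varepsilon)m}\le Ce^{-(\gamma-\varepsilon)k}.
$$
Adding the error in (10) completes the proof. $\square$

### 5.3 The diagonal-skew case

Suppose first that $\nu_i=\lambda_i$ for all $i$, and write $D=I+\Lambda_{\bar s}$. Then (9) becomes:
$$
H(z)=\Lambda_s+\Gamma(z),\qquad \Gamma(z)=A_s-A_{s,\bar s}(zD+A_{\bar s})^{-1}A_{\bar s,s}.
$$
Transposition gives:
$$
\Gamma(-z)=-\Gamma(z)'. \tag{11}
$$
Hence $\det\Gamma$ is an even or odd function, according to the parity of $|s|$. Its derivatives at $z=1$ also give its derivatives at $z=-1$, which explains the doubled exponent.

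The required weights depend on the unknown qualities. We therefore use functionals that tolerate an error in the symmetry. Below, $\|\Phi\|_\infty$ is the maximum of $|\Phi|$ on the closed unit disk.

**Lemma 4.** *Fix $\omega\in(0,1)$. For all large $k$, there are functionals $\ell_1$ and $\ell_2$ of order $k$ at $\omega$ such that, for every $\Phi$ analytic on the closed unit disk:*

*(i) $\ell_1(1)=1$, and $|\ell_1(\Phi)|\le C\sqrt k\,\omega^{2k}\|\Phi\|_\infty$ if $\Phi$ is odd;*

*(ii) $|\ell_1(\Phi)|\le Ck^{-1/2}\|\Phi\|_\infty$ if $\Phi(0)=0$;*

*(iii) $|\ell_2(\Phi)|\le C\|\Phi\|_\infty$, and $|\ell_2(\Phi)-\Phi(0)|\le C\omega^{2k}\|\Phi\|_\infty$ if $\Phi$ is even.*

*Proof.* See Appendix A.3. $\square$

*Proof of Proposition 1(ii) for type (b).* We may assume that $k$ is large, since otherwise the bound is trivial. Put $b=a/(1+\alpha)$, $q=e^{-\varepsilon/4}$ and $\omega=e^{-\gamma/2}/q<1$. Define:
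$$
\psi(\zeta)=\frac b2\Big(\frac1{q\zeta}-q\zeta\Big).
$$
This map is odd, $\psi(0)=\infty$, and $\psi(\omega)=b\sinh(\gamma/2)=1$. It sends the closed unit disk onto the closed exterior of an ellipse surrounding $\mathrm i[-b,b]$.

The matrix $D^{-1/2}A_{\bar s}D^{-1/2}$ is skew-symmetric, with spectrum in $\mathrm i[-b,b]$. For $z=\psi(\zeta)$ and $|\zeta|\le1$, it follows that:
$$
\|(zD+A_{\bar s})^{-1}\|\le C/(1+|z|).
$$

Now let $\nu\in[\alpha,\beta]^n$ and $\delta=\max_i|\nu_i-\lambda_i|$. The matrix inverted in (9) is:
$$
zD+A_{\bar s}+(z-1)(V-\Lambda)_{\bar s}.
$$
If $\delta$ is at most a small constant $\delta_0$, a Neumann series yields:
$$
H\circ\psi=\Lambda_s+\Gamma\circ\psi+\Xi,\qquad \|\Gamma\circ\psi(\zeta)\|\le C,\qquad\|\Xi(\zeta)\|\le C\delta|\zeta|, \tag{12}
$$
with all terms analytic on the closed unit disk. The estimator has three steps.

*Step 1: initial qualities.* Apply Section 5.2 with the rectangle $[\alpha,\beta+1]+\mathrm i[-a,a]$, and project the estimated qualities onto $[\alpha,\beta]$. For large $k$, this gives a vector $\nu$ with $\delta\le\delta_0$.

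*Step 2: refinement.* For $s=\{i\}$, (11) and (12) express $F_s\circ\psi$ as the sum of $\lambda_i$, a bounded odd function, and $\Xi$. Estimate $\ell_1(F_s\circ\psi)$ in one round, project onto $[\alpha,\beta]$, and take the result as the new $\nu_i$. By Lemma 4(i)–(ii) and (10), the new error satisfies:
$$
\delta_{\rm new}\le Ck^{-1/2}\delta+C\sqrt k\,\omega^{2k}.
$$
For large $k$, the first term is at most $\delta/2$ and the second at most $\delta_0/2$. The step can therefore be repeated. After $O(k)$ rounds, $\delta\le C\sqrt k\,\omega^{2k}$.

*Step 3: the remaining minors.* For $|s|$ even, consider:
$$
\det(H-V_s)=\sum_{u\subseteq s}F_u\prod_{i\in s\setminus u}(-\nu_i).
$$
By (12), its composition with $\psi$ is uniformly within $C\delta$ of $\det\Gamma\circ\psi$. The latter function is bounded and even, and equals $\det A_s$ at the origin. By Lemma 4(iii), one round with $\ell_2$ therefore estimates $\det A_s$ with error at most $C(\omega^{2k}+\delta)$.

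Odd-order minors of $A$ vanish. Substituting the estimates in:
$$
\theta_s=\sum_{u\subseteq s}\det A_u\prod_{i\in s\setminus u}\lambda_i
$$
gives an error of at most $C\sqrt k\,e^{-(\gamma-\varepsilon/2)k}\le Ce^{-(\gamma-\varepsilon)k}$. $\square$

Both estimators read each observation once. For each $s$, updating the first $k+1$ Taylor coefficients of $\hat f_u$ costs $O(nk)$ arithmetic operations per observation. Given the coefficients of the conformal map, the remaining work consists of power-series operations and medians. No likelihood is optimized.

## 6 Conclusion

The identified parameters of a large DPP can be much harder to estimate than its inclusion probabilities. Qualities and conditional odds ratios describe configurations in which almost every item is absent, and typical observations reveal them only through extrapolation. About $n^k$ observations support an extrapolation of order $k$, with error $e^{-(\gamma+o(1))k}$, and no estimator improves this exponent. When the observed sets are small, their expected cardinality replaces $n$ in the upper bound.

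These are worst-case results over known classes, and they leave two questions open. In the diagonal-skew model, the lower bound concerns a pair minor and holds even when $\Lambda$ is known, so the qualities alone might admit a faster rate. We also do not know whether the average-error bound in Proposition 3 is sharp.

## Appendix A Proofs

### A.1 Proof of Lemma 2

A set $W$ of type (a) is either a real segment or has nonempty interior. We treat these two cases and the diagonal-skew model separately.

**A signed cycle.** Two of the constructions use sites $0,\ldots,k$, of which only site $0$ is visible. Define orthogonal matrices $U_\pm$ by:
$$
U_\pm e_j=e_{j+1}\quad(j<k),\qquad U_\pm e_k=\pm e_0.
$$
Then $(U_\pm^j)_{00}$ equals $(\pm1)^{j/(k+1)}$ if $k+1$ divides $j$, and zero otherwise.

Fix a hidden site $l$. Conjugating $U_+$ by the sign matrix that equals $-1$ on the sites $j>l$ makes it agree with $U_-$ outside row and column $l$. A set with fewer than $k$ hidden items misses some hidden site. Hence (7) holds whenever $G^\pm$ is a linear combination of $I$, $U_\pm$ and $U_\pm'$ with coefficients independent of the sign. The same argument covers a $2\times2$ block matrix of such combinations, with two items at each site.

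**Real segments.** Choose a positive $\lambda\in[\alpha,\beta)$ with $g([\lambda,\beta])\le\gamma+\varepsilon$. Put $\omega=e^{-g([\lambda,\beta])}$ and define:
$$
G^\pm=\frac{(1+\omega^2)I-\omega(U_\pm+U_\pm')}{(1+\lambda)(1+\omega)^2}.
$$
By (4), $\{(1+\omega)/(1-\omega)\}^2=(1+\beta)/(1+\lambda)$. The symmetric kernels $L^\pm=(G^\pm)^{-1}-I$, and their dilutions, thus have eigenvalues in $[\lambda,\beta]$.

The numerator of $G^\pm$ has inverse $(1-\omega^2)^{-1}\sum_{j\in\mathbb Z}\omega^{|j|}U_\pm^j$, so:
$$
1+L^\pm_{00}=\sqrt{(1+\lambda)(1+\beta)}\ \frac{1\pm\omega^{k+1}}{1\mp\omega^{k+1}}. \tag{13}
$$
Therefore $\Delta\ge4\omega^{k+1}$.

**The diagonal-skew model.** Choose a positive $\lambda\in[\alpha,\beta]$ close enough to $\alpha$ that:
$$
\omega=\exp\Big(-\operatorname{arsinh}\frac{1+\lambda}a\Big)
$$
satisfies $\omega^2\ge e^{-\gamma-\varepsilon}$. Suppressing the sign, put $P=\omega(I+U)$, $Q=I-\omega^2U$, $Z=PQ^{-1}$ and:
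$$
L=\lambda I+(1+\lambda)\begin{pmatrix}0&Z\\-Z'&0\end{pmatrix}.
$$
Since $\|Z\|\le2\omega/(1-\omega^2)=a/(1+\lambda)$, this kernel and its dilution belong to the class.

The matrices $P,Q,P',Q'$ commute, and $PP'+QQ'=(1+\omega^2)^2I$. Direct multiplication then gives:
$$
G=\frac1{(1+\lambda)(1+\omega^2)^2}\begin{pmatrix}QQ'&-PQ'\\P'Q&QQ'\end{pmatrix}.
$$
Each block is a linear combination of $I$, $U$ and $U'$, so (7) holds.

Expanding $Z=\omega I+\omega(1+\omega^2)\sum_{j\ge1}\omega^{2j-2}U^j$ yields:
$$
Z^\pm_{00}=\omega\pm\frac{(1+\omega^2)\omega^{2k+1}}{1\mp\omega^{2k+2}}.
$$
Thus $Z^+_{00}-Z^-_{00}\ge2\omega^{2k+1}$ and $Z^+_{00}+Z^-_{00}\ge2\omega$. The minor of the two visible items is $\lambda^2+(1+\lambda)^2Z_{00}^2$. Hence $\Delta\ge4\omega^{2k+2}$.

**Sets with nonempty interior.** Let $\lambda$ be a real interior point of $W$, and put $W_1=\lambda+q(W-\lambda)$ with $q<1$. This is a compact subset of the interior of $W$. The number $g(W_1)$ is the Green function of the complement of $W$ evaluated at $\lambda-(1+\lambda)/q$. By continuity, $g(W_1)\le\gamma+\varepsilon$ for $q$ close to one.

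For a real polynomial $\Pi$ of degree less than $k$, define:
$$
R_\Pi(w)=1+w-\Pi\Big(\frac1{1+w}\Big).
$$
Let $\varphi_1$ be the map in (3) for $W_1$. The function $\varphi_1(-w)^kR_\Pi(w)/(1+w)$ is analytic outside $W_1$, including at $-1$ and infinity. Its modulus at infinity is $e^{-kg(W_1)}$. Since $|1+w|\ge1$ on $W_1$, the maximum principle gives:
$$
d_*=\min_\Pi\max_{w\in W_1}|R_\Pi(w)|\ge e^{-(\gamma+\varepsilon)k}.
$$

We realize $d_*$ with a normal matrix, by the duality used in the study of Krylov methods (Greenbaum and Gurvits, 1994). At a minimizing $\Pi$, zero lies in the convex hull of the gradients of $|R_\Pi(w)|^2$, taken with respect to the $k$ coefficients at the maximizing points $w$. Carathéodory's theorem provides at most $k+1$ such points $w_l$, with probability weights $m_l$, whose gradients average to zero. By convexity:
$$
\min_\Pi\sum_lm_l|R_\Pi(w_l)|^2=d_*^2.
$$

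Let $L^+$ be the direct sum of the real $2\times2$ matrices that represent multiplication by $w_l$. Its numerical range lies in $W_1$. Let $e_0$ be a unit vector whose component in block $l$ has squared norm $m_l$. With $G=G^+$, the last display says that $G^{-1}e_0$ is at distance $d_*$ from:
$$
\mathcal K=\operatorname{span}\{e_0,Ge_0,\ldots,G^{k-1}e_0\}.
$$
This space has dimension $k$. Otherwise it would be invariant under $G$, hence under $G^{-1}$, contradicting $d_*>0$.

Let $e_0,\ldots,e_{k-1}$ be its Gram–Schmidt basis. Let $e_k$ be the normalized component of $G^{-1}e_0$ orthogonal to $\mathcal K$, and complete these vectors to an orthonormal basis. We write all matrices in this basis and declare only item $0$ visible. Then:
$$
(G^{-1})_{k0}=d_*,\qquad G_{ij}=0\quad\text{if }j\le k-2\text{ and }i>j+1.
$$

Set $G^-=G^++\delta e_0e_k'$. For small $\delta>0$, we have $\|L^--L^+\|\le C\delta$. We can thus fix $\delta$, independently of $k$, so that both numerical ranges lie in a fixed compact subset of the interior of $W$. This provides $\sigma>0$. The dilutions remain in the class because $W$ is convex and contains $\lambda$.

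To verify (7), we need only consider sets $u$ that contain both $0$ and $k$. Having fewer than $k$ hidden items, such a set misses some $l\in\{1,\ldots,k-1\}$. Since $G^\pm_{ij}=0$ for $j<l<i$, both matrices $G^\pm_u$ are block triangular with the same diagonal blocks. Their determinants agree.

Finally, the Sherman–Morrison formula gives:
$$
1+L^-_{00}=\frac{1+L^+_{00}}{1+\delta d_*}.
$$
As $d_*\le C$ and $L^+_{00}\ge0$, we obtain $\Delta\ge cd_*$. $\square$

### A.2 Proof of Lemma 3

Write $f_u[v]$ for $f_u$ evaluated at an arbitrary weight vector $v$, and put $\delta=\max_i|v_i-1|$. If $\delta\le1/4$, then $\operatorname{Re}(1/v_i)\ge2/3$, so the inverse in (9) exists and has norm at most $3/2$. Hence:
$$
f_\varnothing[v]\ne0,\qquad |f_u[v]|\le C|f_\varnothing[v]|. \tag{14}
$$
For small $r_0$, this proves the assertion about $F_u$. At $v=1$, the $f_u$ sum to one, so (14) also gives $p_0=\Pr(S\cap s=\varnothing)\ge c$.

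Conditionally on $S\cap s=\varnothing$, the set $S$ is a DPP with kernel $L_{\bar s}\in\mathcal L_\Sigma$. By (2), its correlation kernel $\bar K$ satisfies $\|\bar K\|\le1$ and $\|\bar K\|_F^2\le\operatorname{tr}\bar K\le\mu/p_0$.

Put $X=\operatorname{diag}(v_i-1)\bar K$. For $j\ge2$, we have $|\operatorname{tr}X^j|\le\|X\|^{j-2}\|X\|_F^2\le C\mu\delta^j$. Expanding the logarithm of (1) gives:
$$
|f_\varnothing[v]|=p_0\exp\Big\{\sum_i\bar K_{ii}\operatorname{Re}(v_i-1)+O(\mu\delta^2)\Big\}.
$$
When $\delta\le1/10$, this formula and (14) also apply to the weights $|v_i|^2$. Because $|v_i|^2-1-2\operatorname{Re}(v_i-1)=|v_i-1|^2$, the first-order terms cancel in the ratio below:
$$
\mathbb E\left|\frac{\hat f_u[v]-f_u[v]}{f_\varnothing[v]}\right|^2\le\frac{f_u[\,|v|^2]}{T_0|f_\varnothing[v]|^2}\le\frac{C\exp(C\mu\delta^2)}{T_0}. \tag{15}
$$

Choose $r_0$ so that $\delta\le Cr\le1/10$ whenever $|z-1|\le2r\le2r_0$. The function $e_u=(\hat f_u-f_u)/f_\varnothing$ is analytic on this disk. By Cauchy's formula, its maximum modulus on $|z-1|\le r$ is at most twice its mean modulus on $|z-1|=2r$. Thus (15) yields:
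$$
\mathbb E\max_{u\subseteq s}\ \max_{|z-1|\le r}|e_u(z)|^2\le C\exp(C\mu r^2)/T_0.
$$
By Markov's inequality, all $|e_u|$ are at most $c\eta$ with the stated probability. For a small enough $c$, the conclusion follows from:
$$
\hat F_u-F_u=\frac{e_u-F_ue_\varnothing}{1+e_\varnothing}.\qquad\square
$$

### A.3 Proof of Lemma 4

Define:
$$
\kappa(\zeta)=\left\{\frac{\omega^2(1-\omega^2\zeta^2)}{\omega^2-\zeta^2}\right\}^{k+1},\qquad \mathcal J(\Phi)=-2\pi\operatorname{Res}_{\zeta=\omega}(\Phi\kappa).
$$
The pole has order $k+1$, and $|\kappa|\le C^k$ on a small fixed circle around $\omega$. Hence $\mathcal J(\Phi)$ and $\mathcal J(\Phi/\zeta)$ are functionals of order $k$ at $\omega$.

The function $\kappa$ is even, equals one at the origin, and has modulus $\omega^{2k+2}$ on the unit circle. For $-1\le y\le1$:
$$
e^{-Cky^2}\le\kappa(\mathrm iy)=\left\{1-\frac{(1-\omega^4)y^2}{\omega^2+y^2}\right\}^{k+1}\le e^{-cky^2}.
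$$
The residue theorem on the right half of the unit disk gives:
$$
\mathcal J(\Phi)=\int_{-1}^1\Phi(\mathrm iy)\kappa(\mathrm iy)\,dy+O(\omega^{2k}\|\Phi\|_\infty). \tag{16}
$$
In particular, $|\mathcal J(1)|\ge ck^{-1/2}$ for large $k$. Set $\ell_1(\Phi)=\mathcal J(\Phi)/\mathcal J(1)$.

If $\Phi$ is odd, the integral in (16) vanishes, which proves (i). If $\Phi(0)=0$, the Schwarz lemma gives $|\Phi(\mathrm iy)|\le|y|\,\|\Phi\|_\infty$. The integral is then at most $C\|\Phi\|_\infty/k$ in modulus, which proves (ii).

The odd function $\kappa/\zeta$ has residue one at the origin and equal residues at $\pm\omega$. Integration over the unit circle therefore gives $\mathcal J(1/\zeta)=\pi+O(\omega^{2k})$. Set $\ell_2(\Phi)=\mathcal J(\Phi/\zeta)/\mathcal J(1/\zeta)$. Then:
$$
\ell_2(\Phi)-\Phi(0)=\frac{\mathcal J(\Phi_1)}{\mathcal J(1/\zeta)},\qquad \Phi_1(\zeta)=\frac{\Phi(\zeta)-\Phi(0)}\zeta.
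$$
The function $\Phi_1$ is analytic, satisfies $\|\Phi_1\|_\infty\le2\|\Phi\|_\infty$, and is odd when $\Phi$ is even. Applying (16) to $\Phi_1$ proves (iii). $\square$

### A.4 Proof of Proposition 2

Write $R_*=\log\{(1+\rho^{k+2})/(1-\rho^{k+2})\}$.

**Lower bound.** Use the signed cycle of Appendix A.1 with $k+1$ hidden sites, and label the visible site as item $1$.

In case (a), take $M^\pm=-\rho U_\pm$ and $\lambda=1$. The kernels $L^\pm=(I+\rho U_\pm)(I-\rho U_\pm)^{-1}$ have positive definite symmetric parts, and $G^\pm=(I-\rho U_\pm)/2$ satisfies (7) with $k+1$ in place of $k$. The diluted parity kernels $JM^\pm J'$ have norm $\rho$. Moreover:
$$
L^\pm_{11}=\frac{1\pm\rho^{k+2}}{1\mp\rho^{k+2}}.
$$
In case (b), use the pair in (13), with $\lambda=\alpha$, $\omega=\rho$ and $k+1$ in place of $k$.

In both cases, $\tau^+-\tau^-=2R_*$. Lemma 1 gives $T\chi^2=O(T/n^{k+1})\to0$. Inequality (8), applied to $\tau$, bounds the minimax risk below by $R_*-o(1)$.

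**Reduction to functions with positive real part.** Let $\mathcal H$ be the set of analytic functions $h$ on the unit disk with real Taylor coefficients, positive real part and $h(0)=1$. It is compact under locally uniform convergence. In case (a), define:
$$
h_L(\zeta)=\big[(I-\zeta M/\rho)(I+\zeta M/\rho)^{-1}\big]_{11}.
$$
Since $M/\rho$ is a contraction, $h_L\in\mathcal H$. Also $h_L(\rho)=L_{11}$.

In case (b), write $G=\{(1+\rho^2)I-2\rho X\}/\{(1+\alpha)(1+\rho)^2\}$. Then $X$ is symmetric and $\|X\|\le1$. Define:
$$
h_L(\zeta)=(1-\zeta^2)\big[\{(1+\zeta^2)I-2\zeta X\}^{-1}\big]_{11}.
$$
By the spectral theorem, $h_L$ is an average of functions $(1+\zeta e^{\mathrm it})/(1-\zeta e^{\mathrm it})$, so $h_L\in\mathcal H$. Also $1+L_{11}=\sqrt{(1+\alpha)(1+\beta)}\,h_L(\rho)$.

In both cases, $\tau$ equals $\log h_L(\rho)$ plus a known constant. The Taylor coefficients of $h_L$ up to degree $k+1$ are fixed affine functions of $(G^j)_{11}$, $j\le k+1$.

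**Estimation of the coefficients.** Take $s=\{1\}$ and $\nu=0$. By (9), near $z=1$:
$$
\frac1{z+F_s(z)}=\big[(zI+L)^{-1}\big]_{11}=\sum_{j\ge0}(1-z)^j(G^{j+1})_{11}. \tag{17}
$$
Apply Lemma 3 with $T_0=T$, $\mu=n$, $r=r_0/\sqrt n$ and $\eta=(Tn^k)^{-1/4}$. With probability $1-O(\sqrt{n^k/T})$, the Taylor coefficients of $F_s$ up to degree $k$ are estimated within $O((n^k/T)^{1/4})$.

These coefficients are uniformly bounded, and $F_s(1)\ge0$. By (17), we can therefore estimate the coefficients of $h_L$ up to degree $k+1$ within a known $\delta_n\to0$, with probability tending to one uniformly in $L$.

**Upper bound.** Consider all $h\in\mathcal H$ whose coefficients up to degree $k+1$ are within $\delta_n$ of the estimates. Estimate $\log h_L(\rho)$ by the midpoint of the range of $\log h(\rho)$ over this set, or by zero if the set is empty. The error is always bounded. With probability tending to one, it is at most $\Omega(2\delta_n)/2$, where:
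$$
\Omega(\delta)=\sup|\log h_1(\rho)-\log h_2(\rho)|
$$
and the supremum runs over pairs in $\mathcal H$ whose coefficients up to degree $k+1$ differ by at most $\delta$. Compactness gives $\Omega(2\delta_n)\to\Omega(0)$.

Suppose that $h_1$ and $h_2$ agree up to degree $k+1$. The function $\log h_1-\log h_2$ has imaginary part in $(-\pi,\pi)$. Hence $\tanh\{(\log h_1-\log h_2)/4\}$ maps the unit disk into itself and vanishes to order at least $k+2$ at the origin. By the Schwarz lemma, its modulus at $\rho$ is at most $\rho^{k+2}$. Therefore:
$$
\Omega(0)\le4\operatorname{artanh}(\rho^{k+2})=2R_*.
$$
The maximal risk of the estimator is at most $R_*+o(1)$, which matches the lower bound. $\square$
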